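# The Settling Time of Multi-Player Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for multi-player multi-armed bandits (MP-MAB) aim at a state in which every player sits alone on an optimal arm. We ask how early this state can be reached when rewards and collision indicators arrive late. Consider $M$ players with known IDs, $K\ge 2M$ arms, timestamped feedback, and i.i.d. delays with an arbitrary distribution. Suppose the $M$ best arms are separated from the rest by at least $\Delta$, where $\Delta\le 1/8$. Let $\tau(b)$ be the time by which a player has received $b$ reports in expectation. Up to universal constants, the optimal time to settle with probability $1-1/K$ is $\tau\big(K\ln K/(M\Delta^2)\big)$ with a coordinator. Without one, it is this quantity plus
$$\min_{2\le b\le M}\ \tau(b)\log_b M .$$
For $K=2M$, a fixed gap and a constant delay $2\le d\le M$, the two times are $\Theta(d+\log M)$ and $\Theta(d\log M/\log d)$. The lower bound rests on a new inequality for the sensitivity of collision indicators. The matching algorithm takes $\Delta$ and a deadline as inputs and does not otherwise use the delay distribution.

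## 1 Introduction

In MP-MAB, several players pull arms at the same time, and players who pull the same arm collide and earn nothing. The model describes radios that share a set of channels without a coordinator. Deliberate collisions can carry messages, which lets decentralized players match the asymptotic regret of a centralized learner [Boursier and Perchet, 2019; Wang et al., 2020].

Fan et al. [2025] introduced the version in which both the reward and the collision indicator arrive after a random delay. Their algorithm DDSE ends in an exploitation phase, where each player keeps one optimal arm. The delay enters their regret bound through additive terms, as it does for a single player. Their leader, however, communicates only once every $KM\lceil\log T\rceil$ rounds, where $T$ is the horizon. In a large network this period can far exceed the delay.

This raises a question: **how early can the exploitation phase begin, and does the delay still only add to that time?**

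A coordinator waits for feedback once. Decentralized players also wait whenever they pass information on, because their messages travel in the same delayed feedback. It is not obvious that many such relays are needed. A single collision indicator can depend on the actions of all the players, so one cannot argue by counting whom a player has heard from.

### 1.1 Contribution

For $K\ge2M$ and $\Delta\le1/8$, we determine the optimal settling time at confidence $1-1/K$, up to universal constants, for every i.i.d. delay distribution. No moment assumption is needed, and reports may be lost. Table 1 gives examples.

| Delay | Centralized | Decentralized |
|---|---|---|
| Any distribution | $\tau(\ln M)$ | $\min_{2\le b\le M}\tau(b)\log_b M$ |
| Constant $d\ge2$ | $d+\log M$ | $d+d\log M/\log d$ |
| Uniform on $\{0,\dots,d-1\}$ | $\sqrt{d\log M}+\log M$ | $\sqrt d\,\log M$ |
| $0$ with probability $p$, otherwise lost | $(\log M)/p$ | $(\log M)/p$ |

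*Table 1: Optimal settling times for $K=2M$ and fixed $\Delta\le1/8$. Each entry is both an upper and a lower bound, up to constants.*

The main step is the lower bound (Theorem 2). It covers all decentralized policies, including those with shared randomness, and it holds even for noiseless rewards. The algorithm DCS (Delayed Counting Sort) attains it (Theorem 3).

Two refinements hold for $K=2M$ and a fixed gap. The same formula governs the time at which the regret per round falls to $\varepsilon M$, for small $\varepsilon\ge M^{-1/2}$ (Corollary 2). For constant delays that are superpolylogarithmic and subpolynomial in $M$, we also find the leading constant (Theorem 4).

These results concern settling time and per-round regret. We make no optimality claim about cumulative regret.

## 2 Related Work

Communication through collisions is due to Boursier and Perchet [2019]. Wang et al. [2020] organized it around a leader, and Fan et al. [2025] adapted that design to sub-Gaussian delays. Zhang et al. [2026] use coding to shorten the initialization of two players without delay. For one player, additive delay penalties are proved by Joulani et al. [2013] and Lancewicki et al. [2021]. We know of no earlier characterization of the settling time under delay.

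The expression $d\log M/\log d$ is familiar as the broadcast time in the postal model [Bar-Noy and Kipnis, 1994]. There, each message has one sender. The collision channel is closer to a parallel machine with exclusive reads and concurrent writes [MacKenzie and Ramachandran, 1998a]. Lower bounds with concurrent writes or latency appear in Beame and Håstad [1989] and MacKenzie and Ramachandran [1998b]. Theorem 4 adapts the random-restriction method of Beame and Håstad.

That method loses a factor $\log\log M$ for a fixed delay, so Theorem 2 uses the second moment of sensitivity. This quantity is classical [Khrapchenko, 1971; Gopalan et al., 2016]. Its bound under collisions (Lemma 2) is, to our knowledge, new.

DCS combines standard tools: parallel prefix sums [Ladner and Fischer, 1980], a local synchronizer [Awerbuch, 1985], and a path-counting analysis in the style of Rajagopalan and Schulman [1994].

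## 3 Preliminaries

There are $M\ge2$ players with known IDs and $K\ge2M$ arms. Arm $k$ gives independent rewards in $[0,1]$ with mean $\mu_k$. In round $s$, player $j$ pulls arm $\pi^j_s$. The indicator $\eta_s^j$ is $1$ if another player pulls the same arm, and the reward is then zero.

A *report* containing $s$, $\eta^j_s$ and the reward reaches player $j$ at the end of round $s+d^j_s$. The delays $d_s^j$ are i.i.d. copies of $d\in\{0,1,\dots\}\cup\{\infty\}$, independent of everything else, with $\mathbb P(d<\infty)>0$. A decentralized player acts on her own reports and on private or shared randomness. A centralized policy sees all reports that have arrived.

Write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the ordered means. The *gap* is $\mu_{(M)}-\mu_{(M+1)}$. A round is *optimal* if the players occupy the $M$ best arms. Let $r_t$ be $\sum_{j\le M}\mu_{(j)}$ minus the expected total reward in round $t$.

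**Definition 1.** The settling time $T_{\rm dec}$ is the least $t$ for which some decentralized policy has the following guarantee. On every instance with gap at least $\Delta$, with probability at least $1-1/K$, all rounds from $t$ on are optimal. The policy may depend on $M,K,\Delta$ and the delay distribution. Define $T_{\rm cen}$ in the same way for centralized policies.

Put
$$F(u)=\mathbb P(d<u),\qquad G(t)=\sum_{u=1}^tF(u),\qquad \tau(b)=\min\{t:G(t)\ge b\}.$$
Thus $G(t)$ is the expected number of a player's reports from $t$ consecutive rounds that arrive within those rounds. For integers $n\ge2$, define
$$\Lambda(n)=\min_{b\in\{2,\dots,n\}}\tau(b)\log_b n,\qquad H=\frac{K\ln K}{M\Delta^2}.$$
In $\Lambda(n)$, a relay with fan-out $b$ costs $\tau(b)$ rounds, and $\log_b n$ relays connect $n$ players. The letters $c,C$ denote positive universal constants that may change from line to line.

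**Lemma 1.**

1. $\tau(\lambda b)\le\lceil\lambda\rceil\tau(b)$ for all $\lambda,b>0$.
2. For $2\le n\le n'$, we have $\Lambda(n)\le\Lambda(n')\le\Lambda(n)\log_n n'$ and $\tfrac12\tau(\ln n)\le\Lambda(n)\le\tau(n)$.
3. Fix a player, an interval of $L$ rounds, and a residue class modulo $N$. Count her reports from rounds of that class in the interval that arrive within the interval. This count is a sum of independent Bernoulli variables with mean at least $G(L)/N-1$.

The proof is in Appendix A.

## 4 Algorithm

DCS sorts the arms by rounded empirical mean and gives the arm of rank $j$ to player $j$. It is deterministic. Set $w=\lceil K/M\rceil$ and $Q=\lceil4/\Delta\rceil$.

> **Algorithm 1: DCS (player $j$)**
> **Input:** $M,K,\Delta$ and a length $L$.
> 1. For $L$ rounds, estimate the arms that $j$ owns.
> 2. For $L$ rounds, share the estimates within $j$'s group.
> 3. For $L$ rounds, compute ranks together with $j$'s team.
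> 4. For $L$ rounds, send and receive the assignments.
> 5. Pull the arm of rank $j$ forever.

Reports that arrive after their own step of Algorithm 1 has ended are ignored. A player who lacks a needed value substitutes an arbitrary one.

### 4.1 Exploration Phase

Player $j$ owns the arms $k\equiv j\pmod M$. She pulls them in a cycle of length $w$, repeating one if necessary. From the reports that arrive, she computes empirical means $\hat\mu_k$ and *levels* $\min\{\lfloor Q\hat\mu_k\rfloor,Q-1\}$.

If $M<4Q$, all players form one *group*. Otherwise the IDs are cut into $m=\lfloor M/(2Q)\rfloor$ intervals, called groups, all of size $2Q$ except possibly the last. Every group has fewer than $4Q$ members. Arms are ranked by decreasing level, then by their owner's group, then by index.

### 4.2 Communication Phase

Arm $j$ is the *home* of player $j$. A *lane* is a publicly known set of listeners, each served by exactly one sender. Senders are not listeners, and each serves at most one listener. In a round of the lane, a sender transmits $1$ by visiting her listener's home. Everyone else stays at home. The listener's collision indicator is then the transmitted bit.

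Parts 1 and 3 send one word from $\{0,\dots,KQ-1\}$ to each listener of each of $J\le8Qw$ lanes. Fix a binary code for these words with length $\ell\le C\ln(KQ)$ and distance at least $\ell/4$, which exists by the Gilbert–Varshamov bound. The rounds cycle through the $J\ell$ pairs (lane, code position). At the end, a listener outputs a word consistent with her reports.

#### Part 1: Share Levels

Each player sends her levels to all other members of her group. The complete graph on a group has a proper edge coloring with $4Q$ colors, so $8Qw$ lanes suffice. If there is only one group, everyone now knows all ranks and waits through Parts 2 and 3.

#### Part 2: Compute Ranks

For each level $q$ and each $e\in\{1,2\}$, *team* $(q,e)$ consists of the $(2q+e)$-th member of every group. Teams are disjoint, and all IDs in team $(q,e)$ have the parity of $e$. Within a team, member $i$ is the one from group $i$.

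Let $u_i$ and $v_i$ count the arms of group $i$ with level above $q$ and equal to $q$, respectively. The latter arms have ranks $o_i+1,\dots,o_i+v_i$, where
$$o_i=\sum_{i'=1}^m u_{i'}+\sum_{i'<i}v_{i'}.$$
The task of member $i$ is to learn $o_i$.

**A synchronous protocol.** Fix a radix $2\le\nu\le K$ and let $P=\lfloor\log_\nu K\rfloor+1$. Arrange the team as a rooted tree of depth at most $P$, with at most $\nu$ children per vertex, numbered in preorder.

Each vertex $i$ sends its parent the totals $U_i,V_i$ of $u,v$ over its subtree. The root has $o_1=U_1$. Vertex $i$ then sends each child that child's offset, which is $o_i+v_i$ plus the totals $V$ of the earlier children.

All these numbers have at most $P$ digits in base $\nu$. They are sent least significant digit first, with carries kept locally. A vertex at depth $z$ sends digit $p\in\{1,\dots,P\}$ of $(U_i,V_i)$ in step $P-z+p$. It sends digit $p$ of its children's offsets in step $2P+z+p$. Each digit depends only on digits received in earlier steps. Adding dummy messages gives a protocol of $R=4P$ steps, in each of which every vertex sends every neighbor one of $\nu^2$ messages.

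**Running it with delays.** Each vertex keeps a counter $\kappa$, initially $1$. It *offers* its outgoing messages for steps $\kappa-1$ and $\kappa$, as far as these lie in $\{1,\dots,R\}$.

An edge coloring of the tree gives $2(\nu+1)$ lanes. A *type* is a triple (lane, residue $\rho$ modulo $3$, message $\sigma$), so there are at most $9\nu^3$ types. In a round of this type, a sender visits her listener exactly when she is offering that listener message $\sigma$ for a step congruent to $\rho$.

A listener with counter $\kappa\le R$ accepts $\sigma$ as the sender's step-$\kappa$ message when she receives a collision report such that:

- its type has message $\sigma$ and residue $\rho\equiv\kappa$;
- her counter already equaled $\kappa$ in the round to which it refers.

Once she has accepted a message from every neighbor, she increments $\kappa$.

**Choosing the radix.** The best radix depends on the delay distribution, so DCS runs all radices $\nu=2^{2^i}\le K$ side by side. Radix $2^{2^i}$ uses the rounds $s\equiv2^i\pmod{2^{i+1}}$ of this part and cycles through its types. Each type is then a residue class with modulus at most $2\log_2\nu\cdot9\nu^3\le9\nu^4$. A member takes $o_i$ from any radix for which her counter has reached $R+1$.

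#### Part 3: Deliver Arms

Each rank is now held by exactly one team member of each parity. Player $j$ receives the index of the arm of rank $j$ from the holder whose parity is opposite to $j$.

There are $J=4Qw$ lanes, whose listeners are the residue classes of IDs modulo $J$. Since $J$ is even, no sender is a listener in the same lane. A sender holds fewer than $J$ consecutive ranks, so she serves at most one listener per lane.

## 5 Theoretical Analysis

Throughout, $K\ge2M$ and the delays are as in Section 3.

### 5.1 Centralized Lower Bound

The first bound is a standard change-of-measure estimate, proved in Appendix B.

**Theorem 1.** If $\Delta\le1/8$, then $T_{\rm cen}\ge\tau(H/66)\ge\tau(H)/66$.

### 5.2 Decentralized Lower Bound

The following is the main result. Its proof is in Appendix C.

**Theorem 2.** There are universal constants $C,n_0$ such that the following holds for every $\Delta\in(0,1]$, every delay distribution and every decentralized policy.

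(a) If $t\le10^{-4}\Lambda(M)$, there is a Bernoulli instance with gap $\Delta$ on which round $t$ is optimal with probability at most $CM^{-1/4}$.

(b) If $n$ is even, $n_0\le n\le2M$ and $t\le10^{-4}\Lambda(n)$, there is a Bernoulli instance with gap $\Delta$ on which $r_t\ge\Delta M/(8\sqrt n)$.

The idea is as follows. Make one good arm bad and one bad arm good. A successful policy must use the new arm to make up for the lost one, so some player must be affected by both changes. We count the pairs of changes that affect a common player, and show that this count grows slowly.

### 5.3 Settling Time of DCS

**Theorem 3.** Let $\Delta\in(0,1]$ and $L\ge C(\tau(H)+\Lambda(M))$. On any instance, with probability at least $1-1/K$, DCS keeps the players on distinct arms from round $4L+1$ on, and no unchosen arm has a mean exceeding that of a chosen arm by $\Delta$ or more.

**Corollary 1.** For $\Delta\le1/8$, with universal implied constants,
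$$T_{\rm cen}=\Theta\big(\tau(H)\big),\qquad T_{\rm dec}=\Theta\big(\tau(H)+\Lambda(M)\big).$$

The relay cost persists when a small fraction of the players may be misplaced.

**Corollary 2.** Let $K=2M$, fix $\Delta\in(0,1]$, and let $M^{-1/2}\le\varepsilon\le\varepsilon_0(\Delta)$. The earliest round from which a decentralized policy can guarantee $r_t\le\varepsilon M$ on all instances with gap at least $\Delta$ is $\Theta_\Delta(\Lambda(\lceil1/\varepsilon\rceil))$. A centralized policy needs only $O_\Delta(\tau(\ln(1/\varepsilon)))$ rounds.

These three statements are proved in Appendix D. For many players, the relevant feature of the delay is its Laplace transform (Appendix A).

**Proposition 1.** Let $\alpha>0$ be the unique solution of $\mathbb E[e^{-\alpha d}]=e^\alpha-1$. Then $\Lambda(n)\ge(\ln n)/\alpha$ for all $n\ge2$, and $\Lambda(n)\le8(\ln n)/\alpha$ for all sufficiently large $n$.

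### 5.4 Constant Delay

**Theorem 4.** Let $K=2M$ and fix $\Delta\le1/8$. Let the delay be a constant $d=d(M)$ with $\ln\ln M=o(\ln d)$ and $\ln d=o(\ln M)$. Then, as $M\to\infty$,
$$T_{\rm cen}=(1+o(1))\,d,\qquad T_{\rm dec}=(1+o(1))\,d\,\frac{\ln M}{\ln d}.$$

In particular, no decentralized policy settles within $O(d)+\operatorname{polylog}M$ rounds for all $d$ and $M$. The proof is in Appendix E.

## 6 Examples

For $K=2M$ and fixed $\Delta\le1/8$, Corollary 1 and Lemma 1 give the first row of Table 1. The other rows follow by computing $\tau(b)$ for integers $b\ge1$.

- **Constant delay.** Here $\tau(b)=d+b$, and the fan-out $b=\min\{d,M\}$ is optimal up to a constant.
- **Uniform delay.** Here $\tau(b)=\Theta(\sqrt{db}+b)$, and $b=2$ is optimal up to a constant.
- **Lost reports.** Here $\tau(b)=\lceil b/p\rceil$, and $b=2$ is again optimal up to a constant.

The first two distributions have means of the same order. For large $d$, the uniform one allows much faster settling, because its occasional early reports keep the relays moving. Losses alone cause no separation beyond a constant factor. A constant delay $d=\lceil\ln M\rceil$ causes a separation of order $\log M/\log\log M$.

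## 7 Conclusion

Decentralized players must relay information through their delayed feedback, and $\Lambda(M)$ is the cost of doing so. For $K\ge2M$ and $\Delta\le1/8$, adding it to the centralized settling time gives the decentralized one up to constants.

The constants in Corollary 1 are large and have not been optimized. DCS also needs a gap parameter and a sufficiently late deadline. It remains open to remove these inputs at no cost in order, and to determine the settling time when $K-M$ is much smaller than $M$.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Since $F$ is nondecreasing, $G(t+t')\ge G(t)+G(t')$. This gives part 1.

For part 2, taking $b=n$ gives $\Lambda(n)\le\tau(n)$. The term $\tau(b)\log_b n'$ is at least $\tau(b)\log_b n$ if $b\le n$, and at least $\tau(n)$ if $n<b\le n'$. Hence $\Lambda(n')\ge\Lambda(n)$. Reusing the minimizer for $n$ gives the upper bound on $\Lambda(n')$. Finally, $\tau(\ln n)\le\lceil(\ln n)/b\rceil\tau(b)\le2\tau(b)\log_b n$ for $2\le b\le n$.

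For part 3, the mean is the sum of $F(u)$ over a residue class in $\{1,\dots,L\}$. Each term is at least the average of $F$ over $\{u-N+1,\dots,u\}$. These windows cover all but at most $N$ points of $\{1,\dots,L\}$, so the mean is at least $(G(L)-N)/N$. ∎

**Proposition 1.** The function
$$\psi(\beta)=\sum_{u\ge1}F(u)e^{-\beta u}=\frac{\mathbb E e^{-\beta d}}{e^\beta-1}=(1-e^{-\beta})\sum_{t\ge1}G(t)e^{-\beta t}$$
decreases continuously and strictly from $\infty$ to $0$, and $\psi(\alpha)=1$. Thus $1\ge be^{-\alpha\tau(b)}$ for every $b$, which gives the lower bound.

The middle expression shows that $\psi(\alpha/4)\ge4$. If $G(t)\le2e^{\alpha t/8}$ for all $t$, the last expression would give $\psi(\alpha/4)\le2(1+e^{-\alpha/8})e^{-\alpha/8}<4$. So $G(t)>2e^{\alpha t/8}$ for some $t$. Then $b=\lfloor G(t)\rfloor\ge2$ satisfies $\tau(b)\le t\le8(\ln b)/\alpha$. The upper bound follows for $n\ge b$. ∎

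## Appendix B: Proof of Theorem 1

We follow the method of Kaufmann et al. [2016]. Take Bernoulli arms, with $M-1$ means equal to $\frac12+2\Delta$, one equal to $\frac12+\Delta$, and the rest equal to $\frac12$. Consider a policy that settles at $t=T_{\rm cen}$.

At most $MG(t)$ reports arrive before round $t$ in expectation. So some arm of mean $\frac12$ accounts for at most $2MG(t)/K$ of them. Raise its mean to $\frac12+2\Delta$. Both instances have gap $\Delta$, and their optimal sets differ.

Each report from this arm contributes at most $\mathrm{kl}(\frac12,\frac12+2\Delta)\le11\Delta^2$ to the divergence between the two observed histories. The chain rule and data processing give
$$\frac{22M\Delta^2G(t)}{K}\ge\mathrm{kl}\Big(1-\frac1K,\frac1K\Big)\ge\frac{\ln K}{3},$$
where we used $K\ge4$. Hence $G(t)\ge H/66$. Lemma 1 gives the second inequality of the theorem. ∎

## Appendix C: Proof of Theorem 2

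### C.1 One Round of Collisions

For $x\in\{0,1\}^n$, let $x^a$ be $x$ with bit $a$ flipped. For a function $f$ on the cube with any range, its sensitivity at $x$ is
$$S(f,x)=|\{a:f(x^a)\ne f(x)\}|.$$
For $a\ne a'$, call $f$ *mixed* on $(x,a,a')$ if its restriction to the square $\{x,x^a,x^{a'},x^{aa'}\}$ depends on both coordinates.

In a square, every $a$-edge meets every $a'$-edge. A mixed function is therefore sensitive to both coordinates at one of the four corners. It follows that
$$|\{(x,a,a'):f\text{ is mixed}\}|\le4\sum_xS(f,x)^2.\tag{1}$$

**Lemma 2.** Let $\pi^1,\pi^2,\dots$ be finitely many functions from $\{0,1\}^n$ to a set of arms. Let $\eta^j(x)=1$ if $\pi^i(x)=\pi^j(x)$ for some $i\ne j$, and $\eta^j(x)=0$ otherwise. Then
$$\sum_{x,j}S\big((\pi^j,\eta^j),x\big)^2\le49\sum_{x,j}S(\pi^j,x)^2 .$$

*Proof.* Write $S_j(x)=S(\pi^j,x)$ and $\Sigma=\sum_{x,j}S_j(x)^2$. Among the flips at $x$ that leave $\pi^j$ unchanged, let $S_j^-(x)$ count those that change $\eta^j$ from $1$ to $0$. Let $S_j^+(x)$ count those that change it from $0$ to $1$. The sensitivity of $(\pi^j,\eta^j)$ is $S_j+S_j^-+S_j^+$. By Minkowski's inequality, it suffices to prove
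$$\sum_{x,j}S_j^-(x)^2\le\Sigma,\qquad\sum_{x,j}S_j^+(x)^2\le25\Sigma.$$

*Removed collisions.* At $x$, order the players on each arm cyclically. A flip that frees $j$ without moving her must move her successor $j'$. So $S_j^-(x)\le S_{j'}(x)$. Since $j\mapsto j'$ is a permutation, the first inequality follows.

*Created collisions.* The second sum counts tuples $(x,j,a,a')$ in which $j$ is alone on an arm $k$ at $x$, and is on $k$ with company at both $x^a$ and $x^{a'}$. We split them into three cases.

**Case 1: $a=a'$.** Counting each edge of the cube from its other end gives $\sum S_j^+=\sum S_j^-\le\Sigma$ tuples.

**Case 2: $a\ne a'$, and some mixed $\pi^i$ takes the value $k$ on the square.** By (1), there are at most $4\Sigma$ choices of $(i,x,a,a')$. Each leaves at most four choices of $k$, and $(x,k)$ determines $j$. This case has at most $16\Sigma$ tuples.

**Case 3: $a\ne a'$, and no mixed $\pi^i$ takes the value $k$ on the square.** Let $A$ and $A'$ be the nonempty sets of other players on $k$ at $x^a$ and $x^{a'}$. On the square, the actions of players in $A$ depend only on coordinate $a$, and those of players in $A'$ only on $a'$. The action of $j$ is constant.

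At $y=x^{aa'}$, the occupants of $k$ are therefore $\{j\}\cup A\cup A'$. At $y$, each player in $A$ is sensitive to $a$, and each player in $A'$ is sensitive to $a'$.

Fix $(y,k)$, and let $\hat S$ be the largest $S_i(y)$ among the occupants of $k$ at $y$. We count the possible pairs $(a,a')$, which determine the tuple.

- One of the two lowest-numbered occupants lies in $A\cup A'$. At the cost of a factor $2$, assume it lies in $A$. This leaves at most $2\hat S$ choices of $a$.
- Given $a$, the occupants of $k$ at $y^a$ are known, and they are $\{j\}\cup A'$. One of the two lowest-numbered lies in $A'$. This leaves at most $2\hat S$ choices of $a'$.

Each $(y,k)$ thus accounts for at most $8\hat S^2\le8\sum_{i:\pi^i(y)=k}S_i(y)^2$ tuples. This case has at most $8\Sigma$ tuples.

The three cases total at most $25\Sigma$. ∎

### C.2 Growth of Sensitivity under Delay

Fix an even $n\le2M$ and let $h=\lfloor2M/n\rfloor\ge M/n$. Good arms have mean $(1+\Delta)/2$ and bad arms have mean $(1-\Delta)/2$.

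Choose $n$ disjoint blocks of $h$ arms. Make $M-nh/2$ further arms good and the remaining arms outside the blocks bad. In instance $x\in\{0,1\}^n$, block $a$ is good if $x_a=1$ and bad otherwise. Instance $x$ has $M+h(|x|-n/2)$ good arms. Call $x$ *balanced* if $|x|=n/2$. Balanced instances have gap $\Delta$.

Run the policy on all instances with the same internal randomness and the same delays. Generate the rewards by comparing the means with common uniform variables. Let $g^j_s(x)$ indicate that $j$ is alone on a good arm in round $s$, and put $Z_s^j=(\pi_s^j,\eta_s^j,g_s^j)$. Given the common randomness, $Z_s^j(x)$ determines the report.

Taking expectations over this randomness and a uniform $x$, define
$$A_s^2=\mathbb E\sum_jS(\pi_s^j,x)^2,\qquad B_s^2=\mathbb E\sum_jS(Z_s^j,x)^2.$$

**Lemma 3.** If $t\le10^{-4}\Lambda(n)$, then $B_t^2\le4hn^{5/4}$.

*Proof.* A flip can change $g_s^j$ while fixing $(\pi_s^j,\eta_s^j)$ only if $j$ is alone on an arm of the flipped block. This concerns at most $nh$ players and one flip for each. Lemma 2 gives
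$$B_s\le7A_s+\sqrt{nh}.\tag{2}$$

A player's action changes only if a report she has received changes. Hence
$$S(\pi_s^j,x)\le\sum_{u=1}^{s-1}\mathbf 1\{d_{s-u}^j<u\}\,S(Z_{s-u}^j,x).$$
Write each indicator as $F(u)$ plus a centered variable of variance at most $F(u)$. The function $Z^j_{s-u}$ does not depend on the delays of round $s-u$ or later. The centered terms are therefore martingale differences in the order of the rounds. Minkowski's inequality and orthogonality give
$$A_s\le\sum_{u=1}^{s-1}F(u)B_{s-u}+\Big(\sum_{u=1}^{s-1}F(u)B_{s-u}^2\Big)^{1/2}.\tag{3}$$

Let $\gamma=(\ln n)/\Lambda(n)$, so that $\ln b\le\gamma\tau(b)$ for all integers $2\le b\le n$. We claim that
$$G(v)\le e^{5\gamma v}-1\quad\text{for all integers }0\le v<\Lambda(n).$$
For such $v$ we have $G(v)<n$, since $\Lambda(n)\le\tau(n)$. If $b=\lfloor G(v)\rfloor\ge2$, then $\tau(b)\le v$, so $G(v)\le b^2-1\le e^{2\gamma v}-1$. Otherwise $v<\tau(2)$. Since $G(v)/v$ is nondecreasing and $G(\tau(2))<3$, we then get $G(v)\le3v/\tau(2)\le5\gamma v$. This proves the claim.

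With $\beta=1130\gamma$, the claim gives
$$\sum_{u=1}^tF(u)e^{-\beta u}=\int_0^\infty\beta e^{-\beta v}\,G(\min\{\lfloor v\rfloor,t\})\,dv\le\frac{5\gamma}{\beta-5\gamma}=\frac1{225}.$$

We now show by induction that $B_s\le2\sqrt{nh}\,e^{\beta s}$ for $s\le t$. By (3) and the induction hypothesis,
$$7A_s\le14\Big(\frac1{225}+\frac1{15}\Big)\sqrt{nh}\,e^{\beta s}\le\sqrt{nh}\,e^{\beta s},$$
and (2) completes the step. Finally, $e^{\beta t}\le n^{0.113}\le n^{1/8}$. ∎

### C.3 Proof of Part (a)

Take $n=2M$, so that $h=1$ and $t\le10^{-4}\Lambda(n)$. Let $g=\prod_jg_t^j$.

Consider an auxiliary configuration in which player $j$ chooses arm $j$ if $g_t^j=1$ and arm $0$ otherwise. Add one player who always chooses arm $0$. Her collision indicator is $1-g$. Lemmas 2 and 3 give
$$\mathbb E\,S(g,x)^2\le49B_t^2\le196\,n^{5/4}.$$

If $x$ is balanced and $g(x)=1$, then flipping any of its $n/2$ ones leaves too few good arms. So $S(g,x)\ge n/2$, and
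$$\mathbb P(x\text{ balanced},\ g(x)=1)\le784\,n^{-3/4}.$$
Since $\mathbb P(x\text{ balanced})\ge(2n)^{-1/2}$, some balanced $x$ has $\mathbb P(g(x)=1)\le Cn^{-1/4}$. ∎

### C.4 Proof of Part (b)

Let $Y=\sum_jg_t^j$, and put
$$y_i=\mathbb E[\,Y\mid|x|=i\,],\qquad\delta_i=2y_i-y_{i-1}-y_{i+1}.$$
Choose $x$ uniformly with $|x|=i$, then $a$ uniformly among its ones and $a'$ uniformly among its zeros. Each corner of the square is uniform on its own layer of the cube, so
$$\delta_i=\mathbb E\big[Y(x)+Y(x^{aa'})-Y(x^a)-Y(x^{a'})\big].$$

Player $j$ contributes nothing to the bracket unless $g_t^j$ is mixed, and at most $2$ in absolute value otherwise. By (1),
$$\sum_{i=1}^{n-1}\binom ni\,i(n-i)\,|\delta_i|\le8\cdot2^nB_t^2.$$

Let $z=\lfloor\sqrt n\rfloor$. For $n\ge n_0$ and $|i-n/2|\le z$, we have $\binom ni\,i(n-i)\ge c\,2^nn^{3/2}$. By Lemma 3, the sum of $|\delta_i|$ over this range is at most $Chn^{-1/4}\le h/2$, provided $n_0$ is large enough. Therefore
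$$2y_{n/2}-y_{n/2-z}-y_{n/2+z}=\sum_{|i|<z}(z-|i|)\,\delta_{n/2+i}\le\frac{zh}2.$$

The variable $Y$ is at most the number of players and at most the number of good arms. Thus $y_{n/2+z}\le M$ and $y_{n/2-z}\le M-zh$. It follows that
$$M-y_{n/2}\ge\frac{zh}4\ge\frac M{8\sqrt n}.$$
On a balanced instance, $r_t\ge\Delta\,\mathbb E[M-Y]$. Averaging over balanced instances finishes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Its Corollaries

**Theorem 3.** By Lemma 1, we may assume that $G(L)/H$ exceeds any fixed universal constant. We show that each of the four stages is the first to fail with probability at most $1/(4K)$.

*Exploration.* There are no collisions. By Lemma 1(3), the expected number of reports from each arm is at least $G(L)/w-1$, a large multiple of $\Delta^{-2}\ln K$. Apply Chernoff's bound to this number, and Hoeffding's inequality conditionally on the delays. With probability at least $1-1/(4K)$, every arm has $|\hat\mu_k-\mu_k|\le\Delta/4$. If $k$ is then ranked ahead of $k'$,
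$$\mu_k\ge\mu_{k'}-\Delta/2-1/Q>\mu_{k'}-\Delta.$$

*Parts 1 and 3.* Condition on the words to be sent. A wrong word differs from the true one in at least $\ell/4$ code positions. Any report from one of these positions excludes it. By Lemma 1(3), it survives with probability at most
$$\exp\Big(-\frac{G(L)}{4J}+\frac\ell4\Big).$$
We have $J\ln(KQ)\le8Q^2w\ln K\le400H$, so $G(L)/J$ is a large multiple of $\ln(KQ)$. A union bound over at most $JMKQ$ choices of lane, listener and wrong word gives failure probability at most $1/(4K)$.

*Part 2: correctness.* Fix a radix. By induction on time, neighboring counters differ by at most one and all accepted messages are correct. Indeed, while a listener has counter $\kappa$, her neighbors offer only steps in $\{\kappa-2,\dots,\kappa+1\}$. Of these, only $\kappa$ has the required residue. She therefore increments only after every neighbor has reached $\kappa$ and she holds the correct messages.

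*Part 2: time.* Let $b$ attain $\Lambda(K)$. Let $\nu$ be the largest radix with $\nu^5\le b$, or $\nu=2$ if there is none. Then $\nu^5\le16b$ and $b<\nu^{10}$. Cut Part 2 into blocks of
$$L_0=\tau(72\nu^5)\le1152\,\tau(b)$$
rounds.

Call a block *bad* for a player if, for some type of radix $\nu$, none of her reports from that type's rounds in the block arrives within the block. By Lemma 1(3), this has probability at most $9\nu^3e^{1-8\nu}\le(4\nu)^{-4}$. Such events for different blocks are independent.

Suppose vertex $v$ ends a block with counter $\kappa\le R$. Then either the block is bad for $v$, or $v$ or one of its neighbors began the block with a counter below $\kappa$. For otherwise $v$ has counter $\kappa$ throughout the block, and all its neighbors offer their step-$\kappa$ messages throughout. Since the block is not bad, $v$ accepts them all and increments, a contradiction.

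Now suppose some vertex is unfinished after $2R$ blocks, and trace backwards. Stay at the current vertex if the block is bad for it. Otherwise pass to the vertex that began the block with a smaller counter. The counter can drop at most $R-1$ times. We obtain a sequence of $2R$ vertices, consecutive ones equal or adjacent, along which at least $R$ blocks are bad. A union bound over the sequences and the sets of bad blocks gives probability at most
$$M(\nu+2)^{2R}\,2^{2R}(4\nu)^{-4R}\le M(4\nu)^{-2R}\le K^{-7},$$
since $R=4P$ and $\nu^P>K$.

It remains to check that $2R$ blocks fit into $L$ rounds. As $P\le20\log_bK$, they take at most $C\Lambda(K)$ rounds. If $K\le M^2$, then $\Lambda(K)\le2\Lambda(M)$. Otherwise $w\ge\sqrt K$, and $\Lambda(K)\le2\tau(w)\le4\tau(H)$. In both cases they fit.

When no stage fails, player $j$ obtains the arm of rank $j$. The exploration estimate then gives the conclusion. ∎

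**Corollary 1.** A coordinator needs only the exploration phase, with $L=C\tau(H)$. Together with Theorem 1, this gives $T_{\rm cen}$. Theorem 3 gives the upper bound on $T_{\rm dec}$.

For the lower bound, $T_{\rm dec}\ge T_{\rm cen}$. For $M$ above a universal constant, Theorem 2(a) gives $T_{\rm dec}>10^{-4}\Lambda(M)$. For smaller $M$, we have $\Lambda(M)\le\tau(M)\le C\tau(H)$, so Theorem 1 suffices. ∎

**Corollary 2.** For the lower bound, apply Theorem 2(b) with $n=2\lceil1/\varepsilon\rceil$. For small enough $\varepsilon_0$, we have $n_0\le n\le2M$ and $\Delta/(8\sqrt n)>\varepsilon$.

For the upper bound, let $n=\lceil\varepsilon^{-2}\rceil\le M$. Split the players into cells with sizes in $[n,2n)$. Using shared randomness, partition the arms uniformly so that a cell of $n'$ players receives $2n'$ arms. Run DCS separately in each cell. By Theorem 3 and Lemma 1, a length $L=O_\Delta(\Lambda(\lceil1/\varepsilon\rceil))$ suffices.

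Let $X$ be the number of globally optimal arms in a cell. It is hypergeometric, with mean $n'$ and variance at most $n'/2$. When DCS succeeds there, exactly $(n'-X)_+$ of its players miss an optimal arm. DCS fails with probability at most $1/(2n')$. The expected number of the cell's players who are not alone on an optimal arm is thus at most $\sqrt{n'}/2+1/2\le\sqrt{n'}$.

The regret in a round is at most the total number of such players. Hence $r_t\le M/\sqrt n\le\varepsilon M$. A coordinator needs only the exploration phase in each cell, which takes $O_\Delta(\tau(\ln n))$ rounds. ∎

## Appendix E: Proof of Theorem 4

Here $\tau(b)=d+\lceil b\rceil$ and $H=O(\ln M)=o(d)$. Theorem 1 and an exploration phase of length $\tau(CH)$ give $T_{\rm cen}=(1+o(1))d$.

**Upper bound on $T_{\rm dec}$.** Give the exploration phase and Parts 1 and 3 the length $\tau(CH)=(1+o(1))d$, which suffices by Appendix D. Replace Part 2 by recursive doubling [Kogge and Stone, 1973], with radix $\nu=\lfloor d/\ln^2M\rfloor$.

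Before step $z=0,1,\dots$, team member $i$ knows the sums of $u$ and $v$ over the index ranges $(i-\nu^z,i]$ and $[i,i+\nu^z)$. Entries outside $\{1,\dots,m\}$ count as zero. She sends these sums to the members $i\pm a\nu^z$ for $1\le a<\nu$. Each member can then form the sums for step $z+1$.

The graph of a step has degree below $2\nu$, so the step needs $O(\nu)$ lanes of $O(\ln M)$ uncoded bits. It takes $d+O(\nu\ln M)=(1+o(1))d$ rounds. After $\lceil\log_\nu M\rceil$ steps, each member knows $o_i$. Since $\ln\nu\sim\ln d$ and $\log_dM\to\infty$, the total time is $(1+o(1))\,d\log_dM$.

**Lower bound on $T_{\rm dec}$.** A $p$-random restriction leaves each variable free with probability $p$ and otherwise fixes it uniformly. We use Håstad's switching lemma in the following form [O'Donnell, 2014, Section 4.4]. After a $p$-random restriction with $p\le1/5$, a DNF of width at most $W$ has decision-tree depth at least $\ell$ with probability at most $(5pW)^\ell$.

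Take a policy that settles at $t=T_{\rm dec}$. By the upper bound, $t\le2d\ln M\le M$ for large $M$. Use the instances and the function $g$ of Appendix C.3, and fix the common randomness. Split time into windows of $d+1$ rounds, with round $t$ in window $I$. Actions in a window depend only on reports from earlier windows.

For $s\le t$, let $O_{j,k,s}(x)$ indicate that some player other than $j$ pulls arm $k$ in round $s$. There are at most $2M^3$ such functions. Set
$$\ell=\lceil5\log_2M\rceil,\qquad W=t(\ell+1),\qquad p=\frac1{10W}.$$

Suppose that, under the current restriction, the functions $O$ of all earlier windows have depth below $\ell$. Then each action in the present window has depth at most $W$: simulate the player, evaluating one function $O$ and one bit of $x$ for each of her reports. The functions $O$ of the present window are thus DNFs of width at most $W$. After a further $p$-random restriction, each has depth below $\ell$ except with probability $M^{-5}$.

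After $I$ successful restrictions, every $g_t^j$ has depth at most $W$. So $1-g$ is a DNF of width at most $W$, and we restrict once more. Altogether, the restricted $g$ has depth at least $\ell$ with probability at most $3M^{-2}$.

The combined restriction can be sampled by drawing a uniform $x$ and then freeing each coordinate independently with probability $p^{I+1}$. Averaging also over the common randomness, $x$ is balanced and $g(x)=1$ with probability at least $1/(4\sqrt M)$. On that event, every freed coordinate with $x_a=1$ is sensitive, so the depth is at least the number of such coordinates.

If $Mp^{I+1}\ge2\ell$, Chebyshev's inequality shows that this number is at least $\ell$ with conditional probability at least $1/2$. That would give $1/(8\sqrt M)\le3M^{-2}$, which is false for large $M$. Therefore
$$I+1>\frac{\ln(M/(2\ell))}{\ln(10W)}\ge(1-o(1))\frac{\ln M}{\ln d},$$
because $W=O(d\ln^2M)$. Since $t>(I-1)(d+1)$, the theorem follows. ∎
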